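# Lyapunov Exponents and Exact Hölder Exponents of Optimal Controls for a Linear Quadratic Problem with a Cone Constraint

Claude

*Autonomous unpublished manuscript*

## Foreword

We consider the infinite horizon linear quadratic problem with controls in a convex cone, assuming that every state can be steered asymptotically to zero. For cones with linearly independent generators, we find the worst possible Hölder exponent with which the optimal control on a compact time interval depends on the initial state. It is an explicit function of the Lyapunov exponent of the optimal trajectory and the instability rate of the system.

Two different laws occur. The better one holds exactly when the interval excludes the initial moment and no two generators form an acute angle. Examples attain both laws for all positive values of the two rates.

## Introduction

This paper determines how regularly the optimal control depends on the initial state in the linear quadratic problem with a cone of controls. Smirnov [1, 2] proved that, if every state can be steered asymptotically to zero, optimal processes are characterized by the maximum principle together with positive Lyapunov exponents of the state and the adjoint variable. When the cone is a subspace, these conditions lead to the classical linear regulator. One would like to strengthen the theorem in the same direction and obtain at least a Lipschitz regulator for other cones. We find the exact limit of such an improvement in the Hölder scale.

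Lipschitz continuity of the optimal feedback was proved by Goebel and Subbotin [3], locally, for control sets containing the origin in their interior. Dontchev, Krastanov and Veliov [4] obtained it for a class of coercive finite horizon problems. The problem with nonnegative controls was studied by Heemels, van Eijndhoven and Stoorvogel [5], and the value function under conical constraints by Goebel [6]. To my knowledge, these works do not determine the Hölder exponent of the control in the conical case.

Let $\lambda$ be the Lyapunov exponent of the optimal trajectory starting at a given point, and let $\mu>0$ be the largest real part of an eigenvalue of the system. The answer involves the two numbers

$$\theta_m(\lambda,\mu)=\frac{\lambda-\min\{\mu,\lambda/(2m+1)\}}{\lambda+\min\{\mu,\lambda\}},\qquad m=1,2.$$

The Hölder exponent of the optimal regulator at the given point is at least

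$$\theta_1=\begin{cases}(\lambda-\mu)/(\lambda+\mu)&\text{if }\mu\le\lambda/3,\\ 2\lambda/(3\lambda+3\mu)&\text{if }\lambda/3\le\mu\le\lambda,\\ 1/3&\text{if }\mu\ge\lambda.\end{cases}$$

For every $\lambda,\mu>0$ we attain this value with one nonnegative scalar control and no state constraints.

On time intervals separated from the initial moment, the geometry of the cone enters. If its generators are linearly independent and no two form an acute angle, the worst exponent is $\theta_2$, which is never below $2/5$. A single acute angle, however close to a right angle, brings it back to $\theta_1$.

Section 1 contains the estimates. Its tools are standard: convexity of the value function, interpolation between $L_2$ and Lipschitz bounds as in Dontchev and Hager [7], and the least element property of Cottle and Veinott [8]. Section 2 constructs problems with a prescribed switching function. Section 3 proves the main result, that the estimates cannot be improved. The construction uses positively dependent constraints, a source of poor error bounds familiar from semidefinite programming [9].

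## 1 Estimates of optimal controls

Consider the problem

$$J(x,u)=\frac12\int_0^\infty(|x|^2+|u|^2)\,dt\longrightarrow\inf,\qquad \dot x=Cx+u,\quad u(t)\in K,\quad x(0)=x_0, \tag{1}$$

where $C$ is a constant matrix, $K\subset\mathbb R^n$ is a closed convex cone, and $u\in L_2$. We assume:

**(H)** from every initial state, some admissible trajectory tends to zero.

We write $\|\cdot\|$ for the $L_2$ norm, $\pi_K$ for the metric projection onto $K$, and $a_\pm=\max\{\pm a,0\}$. The Lyapunov exponent is

$$\chi[f]=-\limsup_{t\to\infty}t^{-1}\ln|f(t)|.$$

The *instability rate* $\mu$ is the maximum of zero and the real parts of the eigenvalues of $C$. The letter $c$ denotes positive constants, which may change from line to line and do not depend on time or on the perturbation of the initial state.

**Theorem 1.1** ([1], Theorems 3.2 and 3.3). Under (H), problem (1) has a unique solution for every $x_0$. A process $(x,u)$ is optimal if and only if $\chi[x]>0$ and there is a function $p$ with

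$$\dot p=-C^*p+x,\qquad u=\pi_K(p),\qquad \chi[p]>0. \tag{2}$$

We call $(x,u,p)$ an *optimal triple*. The optimal control is continuous in time and is denoted by $u(t;x_0)$. The map $x_0\mapsto u(0;x_0)$ is the optimal regulator.

For a compact interval $I\subset[0,\infty[$, possibly a point, let $\alpha(x_0,I)$ be the supremum of all $\alpha$ such that

$$\max_{t\in I}|u(t;x_0+h)-u(t;x_0)|=O(|h|^\alpha)\quad\text{as }h\to0.$$

Fix an optimal triple $(\hat x,\hat u,\hat p)$ starting at $x_0$, and put $\zeta=\hat u-\hat p$. The relation $\hat u=\pi_K(\hat p)$ means that $\hat u\in K$, $\langle\zeta,\hat u\rangle=0$, and $\langle\zeta,\cdot\rangle\ge0$ on $K$.

For any process $(x,u)$ of finite cost, put $\xi=x-\hat x$ and $d=u-\hat u$. Integrating $\frac d{dt}\langle\hat p,\xi\rangle=\langle\hat x,\xi\rangle+\langle\hat p,d\rangle$ gives

$$J(x,u)-J(\hat x,\hat u)+\langle\hat p(0),\xi(0)\rangle=\int_0^\infty\langle\zeta,u\rangle\,dt+\tfrac12(\|\xi\|^2+\|d\|^2). \tag{3}$$

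The value function $V$ is finite, convex and positively homogeneous of degree two, so $0\le V(x)\le c|x|^2$. By (3), $-\hat p(0)\in\partial V(x_0)$. Apply this to time shifts, and use $|x(t)|^2\le2\|x\|\|\dot x\|$. For every optimal triple we obtain

$$|p(t)|\le c|x(t)|,\qquad |x(t)|\le c|x(0)|. \tag{4}$$

Hence $\dot p$, $\ddot p$ and the Lipschitz constant of $u$ are uniformly bounded when the initial state is bounded. Also $|\dot x|\le c|x|$, so $\chi[x]$ is finite if $x(0)\ne0$.

For the rest of this section let $x_0\ne0$, and put

$$\lambda=\chi[\hat x],\qquad \kappa=\frac{2\lambda}{\lambda+\min\{\lambda,\mu\}}.$$

Let $(x,u,p)$ be an optimal triple starting at $x_0+h$. Set $E=\|\xi\|^2+\|d\|^2$ and $q=p(0)-\hat p(0)$.

**Lemma 1.2.** If $0<\beta<\kappa$, then $E\le c|h|^\beta$ and $|q|\le c|h|^{\beta-1}$ for small $h\neq0$.

**Proof.** The function $D(h)=V(x_0+h)-V(x_0)+\langle\hat p(0),h\rangle$ is convex and nonnegative, and $E\le2D(h)$ by (3). We show that $D(h)\le c|h|^\beta$. If $\mu\ge\lambda$, this follows from local Lipschitz continuity of $V$.

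Otherwise take $\mu<\mu'<\lambda'<\lambda$. Starting from $x_0+h$, use $\hat u$ until time $T$ and continue optimally. On $[0,T]$ the deviation from $\hat x$ is $e^{Ct}h$. On $[T,\infty[$, the $L_2$ norms of both processes and of $\zeta$ are at most $c(e^{-\lambda'T}+e^{\mu'T}|h|)$. Thus (3) yields

$$D(h)\le c(e^{-2\lambda'T}+e^{2\mu'T}|h|^2).$$

Choose $e^{-(\lambda'+\mu')T}=|h|$, with $\lambda',\mu'$ close to $\lambda,\mu$, to get the claim.

Finally, $-q\in\partial D(h)$. If $q\ne0$, this gives $|q||h|\le D(h-|h|q/|q|)\le c|h|^\beta$. The lemma is proved.

Call $K$ *simplicial* if it is generated by linearly independent unit vectors $b_1,\dots,b_k$, where $k\le n$. Its Gram matrix is $M=(\langle b_i,b_j\rangle)$.

**Theorem 1.3.** Assume (H), and let $x_0\ne0$ and $\lambda=\chi[\hat x]$.

1. For every closed convex cone and every compact interval $I$, we have $\alpha(x_0,I)\ge\theta_1(\lambda,\mu)$.
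2. If $K$ is simplicial, $M_{ij}\le0$ for $i\ne j$, and $0\notin I$, then $\alpha(x_0,I)\ge\theta_2(\lambda,\mu)$.

**Proof.** Observe that $\theta_m=\max\{\kappa-1,\ m\kappa/(2m+1)\}$. On bounded time intervals,

$$p(t)-\hat p(t)=e^{-C^*t}q+O(E^{1/2}). \tag{5}$$

Since $\pi_K$ is nonexpansive and $\kappa\le2$, Lemma 1.2 gives $\alpha(x_0,I)\ge\kappa-1$.

The function $d$ is uniformly Lipschitz, so $\|d\|^2\ge|d(t)|^3/c$ for every $t$. Thus

$$\sup_{t\ge0}|d(t)|\le cE^{1/3}, \tag{6}$$

and the first statement follows. For the second it suffices to prove $|d|\le cE^{2/5}$ on $I$.

Write $\pi_K(p)=\sum v_ib_i$ and $s_i=\langle b_i,p\rangle$. The vector $v=v(s)$ is a Lipschitz function of $s$, determined by

$$v\ge0,\qquad Mv\ge s,\qquad v_i(Mv-s)_i=0\quad\text{for all }i. \tag{7}$$

It is the least element of the set $\{w\ge0:Mw\ge s\}$. Indeed, for $w$ in this set and $y=(v-w)_+$, condition (7) and the signs of the entries of $M$ give

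$$0\ge\langle y,M(v-w)\rangle\ge\langle y,My\rangle,$$

so $y=0$. Consequently each $v_i$ is a convex function of $s$.

Now let $v(t),s(t)$ and $\hat v(t),\hat s(t)$ correspond to the two triples. Let $Z$ be the set of indices with $\hat v_i\equiv0$, and let $S$ be its complement.

Take $i\in Z$ and $t_0\in I$. Convexity in $s$ and the bound on $\ddot s$ give a number $a$ such that

$$v_i(t)\ge v_i(t_0)+a(t-t_0)-c(t-t_0)^2.$$

The linear term is nonnegative on one side of $t_0$. Since $t_0\ge\min I>0$ and $v_i$ is bounded, we have $v_i\ge v_i(t_0)/2$ on an interval of length $v_i(t_0)^{1/2}/c$. Hence $v_i(t_0)^{5/2}\le c\|v_i\|^2\le cE$.

For $i\in S$, fix a compact interval $I_i$ of positive length on which $\hat v_i>0$. By (6), also $v_i>0$ there for small $h$. Then (7) gives $s_i-\hat s_i=\langle b_i,d\rangle$ on $I_i$. By (5), the function $\langle b_i,e^{-C^*t}q\rangle$ has norm $O(E^{1/2})$ in $L_2(I_i)$. It belongs to a fixed finite dimensional space of analytic functions, so it is also $O(E^{1/2})$ uniformly on $I$. Therefore $|s_i-\hat s_i|\le cE^{1/2}$ on $I$.

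Finally, (7) implies

$$(v_i-\hat v_i)\,\bigl(M(v-\hat v)-(s-\hat s)\bigr)_i\le0.$$

Summing over $i\in S$ and using positive definiteness, we obtain on $I$

$$|v_S-\hat v_S|\le c(|s_S-\hat s_S|+|v_Z|)\le cE^{2/5}.$$

The theorem is proved.

## 2 Problems with a prescribed switching function

From now on the process starts at time $-\tau\le0$, so that the moment of interest is $t=0$. Integrals without limits and norms refer to $[-\tau,\infty[$.

A *quasipolynomial* is a real linear combination of functions $t^je^{at}\cos\omega t$ and $t^je^{at}\sin\omega t$. The numbers $a\pm i\omega$ are its *roots*.

Fix $\lambda,\mu>0$ and a positive definite $k\times k$ matrix $M$ with unit diagonal. We consider three cases:

- (i) $m=1$ and $\tau=0$;
- (ii) $m=1$, $\tau>0$, $k\ge2$ and $M_{1k}>0$;
- (iii) $m=2$ and $\tau>0$.

Let

$$g(t)=t^m\varphi(t)e^{-\lambda t},$$

where $\varphi\ge0$ is a nonzero quasipolynomial with roots on the imaginary axis. Let $\mathcal F$ be a finite dimensional space of quasipolynomials, closed under differentiation. Assume that its roots are nonreal and have negative real parts, the least of which is $-\mu$.

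**Lemma 2.1.** In each of the three cases there is a problem satisfying (H), with instability rate $\mu$ and a simplicial cone with Gram matrix $M$. It has an optimal triple with $\chi[\hat x]=\lambda$ and the following properties, where $b=b_k$.

1. The unstable subspace $X$ of $C$ is the orthogonal complement of the stable subspace. The orthogonal projection $P$ onto $X$ annihilates $\hat x,\hat u,\hat p$ and $b_1,\dots,b_{k-1}$.
2. The coordinates of $e^{-Ct}Pb\in X$ form a basis of $\mathcal F$.
3. The function $G=\langle\zeta,b\rangle$ equals $g$ for $t\ge0$, and $G\ge|g|$ for all $t\ge-\tau$.

**Proof.** The state space will be an orthogonal sum of $k$ blocks invariant under $C$, with a unit vector $e_i$ in block $i$. Cholesky factorization then gives vectors $b_i\in\operatorname{span}(e_1,\dots,e_i)$ with Gram matrix $M$, with $b_1=e_1$ and $\langle b_i,e_i\rangle>0$. We describe the blocks and the functions $\gamma_i=\langle\zeta,e_i\rangle$.

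*Blocks with $i<k$.* Except for $i=1$ in case (ii), take a one dimensional block with matrix $-\lambda$. Give it zero control, state $2\lambda a_ie^{-\lambda t}$ and adjoint $-a_ie^{-\lambda t}$. Then $\gamma_i=a_ie^{-\lambda t}$, with $a_i$ to be chosen.

*The first block in case (ii).* Take the matrix $\operatorname{diag}(-\omega_1,-\omega_2)$, where $\omega_j=j\lambda$, and $e_1=(1,1)/\sqrt2$. The equation

$$(\sigma^2-\omega_1^2)^{-1}+(\sigma^2-\omega_2^2)^{-1}=2$$

has solutions with $\omega_1<\sigma_1<\omega_2<\sigma_2$. For $t\ge0$ put

$$y_j(t)=\frac12\left(\frac{e^{-\sigma_1t}}{\sigma_1^2-\omega_j^2}-\frac{e^{-\sigma_2t}}{\sigma_2^2-\omega_j^2}\right).$$

Continue $y_j$ to $t<0$ as a $C^1$ function satisfying $\ddot y_j=\omega_j^2y_j$, and let $z=y_1+y_2$.

For $t\ge0$ we have $z=e^{-\sigma_1t}-e^{-\sigma_2t}\ge0$. Moreover $y_2(0)<0<\dot y_2(0)$, and for $r>0$ both $\cosh\omega r$ and $\omega^{-1}\sinh\omega r$ increase with $\omega$. Hence

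$$z(-r)\le z(0)\cosh\omega_1r-\dot z(0)\,\omega_1^{-1}\sinh\omega_1r\le-(\sigma_2-\sigma_1)r. \tag{8}$$

Thus $\ddot y_j=\omega_j^2y_j+z_+/2$ at all times. For $a_1>0$, set $\hat p_j=\sqrt2a_1y_j$ and $\hat x_j=\dot{\hat p}_j-\omega_j\hat p_j$. These functions solve the state and adjoint equations of the block with control $a_1z_+e_1$, and $\gamma_1=a_1z_-$.

*The last block.* Here $\gamma_k$ can be any nonzero quasipolynomial whose roots have real part $-\lambda$. Write $\gamma_k=\langle l,y(t)\rangle$, where $\dot y=Ay$ in a Euclidean space $Y$ and all eigenvalues of $A$ have real part $-\lambda$. Let $W$ be the positive definite solution of $A^*W+WA=-\mathrm{Id}$.

Let $\mathbf f$ be a column formed by a basis of $\mathcal F$, and define $C_X$ on $X=\mathbb R^{\dim\mathcal F}$ by $\dot{\mathbf f}=-C_X\mathbf f$. Take the block $X\oplus Y$, with matrix $\operatorname{diag}(C_X,A)$ and

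$$e_k=a_k^{-1}(\mathbf f(0),W^{-1}l),$$

where $a_k>0$ normalizes the vector. Zero control, the state $(0,a_ky)$ and the adjoint $(0,-a_kWy)$ solve the equations and give the prescribed $\gamma_k$.

*Choice of the parameters.* We have $\langle\zeta,b_i\rangle=\sum_{j\le i}\langle b_i,e_j\rangle\gamma_j$. In case (ii), first use (8) to choose $a_1$ so that $M_{1k}a_1z_-\ge2|g|$ on $[-\tau,0]$.

Choose the remaining $a_i$, $i<k$, successively so large that $\langle\zeta,b_i\rangle\ge0$. This is possible because the preceding $\gamma_j$ are $O(e^{-\lambda t})$.

Finally choose $\gamma_k$, a nonzero linear combination of $g$ and $e^{-\lambda t}$, so that

$$G=g+M_{1k}a_1z_-\ \text{ in case (ii)},\qquad G=g\ \text{ otherwise}.$$

Then $\hat u\in K$, $\langle\zeta,\hat u\rangle=0$, and $\langle\zeta,b_i\rangle\ge0$ for all $i$. Thus $\hat u=\pi_K(\hat p)$. The assertions about $\lambda$ and $\mu$ and properties 1–3 hold by construction.

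It remains to check (H), for which we use the usual argument for positive controllability [10]. The leading term of a nonzero $f\in\mathcal F$ is $t^je^{at}$ times a nonzero trigonometric sum of zero mean. So $f$ cannot be nonnegative on a half-line.

Consider the convex cone of vectors $\int\mathbf f v\,dt$, with $v\ge0$ bounded and compactly supported. It lies in no half-space and therefore equals $X$. Hence controls $vb$ steer the unstable component to zero in finite time, after which the state decays freely. Optimality of the triple now follows from Theorem 1.1, and the lemma is proved.

We next describe perturbations of $x_0=\hat x(-\tau)$ along $X$. For an admissible control $u$, let $v\ge0$ now denote its coefficient at $b$, and let $d=u-\hat u$. Then $Pd=vPb$, so $v\le c|d|$. Define

$$(Ld)(t)=\int_{-\tau}^te^{C(t-r)}(d-Pd)(r)\,dr-\int_t^\infty e^{C(t-r)}Pd(r)\,dr,$$

$$h[v]=(Ld)(-\tau)=-e^{-C\tau}\int e^{-Ct}Pb\,v(t)\,dt.$$

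The kernel of $L$ decays exponentially in $|t-r|$. Thus $L$ is bounded on $L_2$, and $L^*$ maps $L_2$ boundedly into the bounded continuous functions.

**Lemma 2.2.** Let $h\in X$. The control $u$ has finite cost from $x_0+h$ if and only if $h=h[v]$. In that case its cost is $V(x_0)+Q(u)$, where

$$Q(u)=\int\langle\zeta,u\rangle\,dt+\tfrac12(\|d\|^2+\|Ld\|^2).$$

For nonnegative $w\in L_2$, the equality $h[v]=h[w]$ holds if and only if $\int fv\,dt=\int fw\,dt$ for all $f\in\mathcal F$. Moreover,

$$Q(u)\ge\int Gv\,dt+\tfrac12\|d\|^2,\qquad Q(\hat u+wb)\le\int Gw\,dt+c\|w\|^2. \tag{9}$$

**Proof.** The deviation from $\hat x$ is $Ld+e^{C(t+\tau)}(h-h[v])$. Since $h-h[v]\in X$, it belongs to $L_2$ exactly when $h=h[v]$. The cost formula follows from (3) and $P\hat p=0$. The other assertions follow from property 2 of Lemma 2.1, the relations $\langle\zeta,b_i\rangle\ge0$ and $\langle\zeta,\hat u\rangle=0$, and the boundedness of $L$.

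## 3 Exactness of the Hölder exponents

**Theorem 3.1.** Let $\lambda,\mu>0$, let $M$ be a positive definite $k\times k$ matrix with unit diagonal, and let $I\subset[0,\infty[$ be a compact interval of positive length. Put $m=2$ if $0\notin I$ and $M_{ij}\le0$ for all $i\ne j$. Put $m=1$ otherwise.

There is a problem (1) of dimension at most $k+44$ which satisfies (H), has instability rate $\mu$, and has a simplicial cone with Gram matrix $M$, such that for some initial state

$$\chi[\hat x]=\lambda,\qquad \alpha(x_0,I)=\theta_m(\lambda,\mu).$$

If $k=1$ and $0\in I$, the dimension is at most $28$, and the regulator itself has exponent $\alpha(x_0,\{0\})=\theta_1(\lambda,\mu)$.

**Proof.** By Theorem 1.3 we need only bound $\alpha$ from above. If $0\in I$, take $\tau=0$. Otherwise take $\tau$ in the interior of $I$. Shift time by $\tau$. After renumbering the generators if necessary, we are in one of the cases (i)–(iii). Put

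$$\nu=\frac{\lambda}{2m+1},\qquad\text{so that}\qquad\lambda-\nu=2m\nu.$$

Below, $T$ is a large parameter, and the constants do not depend on it.

**The case $\mu\le\nu$.** Apply Lemma 2.1 with

$$\varphi=1,\qquad \mathcal F=\operatorname{span}(e^{-\mu t}\cos t,\ e^{-\mu t}\sin t).$$

Set $\eta=e^{-(\lambda-\mu)T}$ and $f=\eta e^{-\mu t}\cos t$. Let $u$ minimize the continuous, strongly convex functional $Q(u)-\int fv\,dt$ over all admissible controls. By Lemma 2.2, $u$ is optimal from $x_0+h$, where $h=h[v]$.

Comparison with $\hat u$, where the functional vanishes, gives

$$\tfrac12\int Gv\,dt+\tfrac12\|d\|^2\le\int(f-G/2)v\,dt\le c\|(f-G/2)_+\|\,\|d\|.$$

Since $G\ge|t|^me^{-\lambda t}$, the function $(f-G/2)_+$ vanishes unless $|t|\le c\eta^{1/m}$ or $t\ge T$. Its squared norm is therefore at most $c(\eta^{2+1/m}+e^{-2\lambda T})$. This is at most $ce^{-2\lambda T}$, because $\mu\le\nu$. Hence

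$$\int Gv\,dt+\|d\|^2\le ce^{-2\lambda T}. \tag{10}$$

For $|t|\ge e^{-2\nu T}$ and $t\le T$ we have $e^{-\mu t}\le cG/\eta$. On the remaining sets, $|t|\le e^{-2\nu T}$ and $t\ge T$, use the Cauchy–Schwarz inequality. Together with (10), this yields

$$|h|\le c\int e^{-\mu t}v\,dt\le ce^{-(\lambda+\mu)T}.$$

Variations $wb$ with $w\ge0$ are admissible in the auxiliary minimization, so

$$G-f+\langle b,d+L^*Ld\rangle\ge0$$

almost everywhere. All terms are continuous, so the inequality holds at $t=0$. It gives

$$|d(0)|\ge\eta-ce^{-\lambda T}\ge\eta/2.$$

Letting $T\to\infty$, we obtain $\alpha\le(\lambda-\mu)/(\lambda+\mu)=\theta_m$. This also covers the assertion about the regulator.

**The case $\mu>\nu$.** Apply Lemma 2.1 with

$$\varphi(t)=(t-\pi)^2(t-2\pi)^2(1-\sin t)^m,\qquad\mathcal F=\mathcal F_1\oplus\mathcal F_2,$$

where

$$\mathcal F_1=\operatorname{span}\{t^je^{-\mu t}\cos\omega t,\ t^je^{-\mu t}\sin\omega t:\ j=0,1,\ \omega=1,3\},$$

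$$\mathcal F_2=\operatorname{span}\{e^{-\nu t}\cos2t,\ e^{-\nu t}\sin2t\}.$$

Every $f\in\mathcal F_1$ satisfies

$$f(t)+2e^{\mu\pi}f(t+\pi)+e^{2\mu\pi}f(t+2\pi)=0. \tag{11}$$

The idea is to perturb only the modes corresponding to $\mathcal F_1$. Correcting them requires a late impulse, which disturbs the modes corresponding to $\mathcal F_2$. That disturbance is compensated by impulses near $0$, $\pi$ and $2\pi$. By (11), their effects on the first group of modes can cancel, so they can be much larger than the perturbation.

*Step 1. The perturbation.* Let $T\to\infty$ through $\pi/2+2\pi\mathbb N$, and put

$$\delta=T^{-5}e^{-(\mu-\lambda)_+T/m},\qquad\ell=\delta e^{-2\nu T},\qquad\varepsilon=\delta^{m+1}e^{-(\lambda+\mu)T}.$$

Then

$$\ell^{2m+1}=\delta^{2m+1}e^{-2\lambda T},\qquad\varepsilon=\ell^{m+1}e^{-(\mu-\nu)T}. \tag{12}$$

Let $w_0(t)=\ell^me^{\nu t}$ on $[0,\ell]$ and $w_0=0$ elsewhere. Define

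$$w_1(t)=w_0(t)+2e^{\mu\pi}w_0(t-\pi)+e^{2\mu\pi}w_0(t-2\pi).$$

Let $w_2(t)=\Gamma e^{\nu t}$ for $|t-T-\ell/2|\le\delta$ and $w_2=0$ elsewhere, where

$$\Gamma=(1+e^{(\mu-\nu)\pi})^2\,\frac{\ell^m\sin\ell}{\sin2\delta}.$$

On its support, $w_2$ lies between two positive constant multiples of $\delta^me^{-\lambda T}$. Set $w=w_1+w_2$ and $h=h[w]$.

By (11), $w_1$ is orthogonal to $\mathcal F_1$. Since $e^{2iT}=-1$,

$$\int e^{(-\nu+2i)t}w\,dt=e^{i\ell}\left((1+e^{(\mu-\nu)\pi})^2\ell^m\sin\ell-\Gamma\sin2\delta\right)=0,$$

so $w$ is orthogonal to $\mathcal F_2$. Consequently

$$\int fw\,dt=O(T\varepsilon)\ \text{ for each fixed }f\in\mathcal F,\qquad|h|\le cT\varepsilon. \tag{13}$$

On the support of $w_1$ we have $G\le c\ell^m$, because $m\le2$. On the support of $w_2$ we have

$$G\le cT^{m+4}\delta^{2m}e^{-\lambda T}\le c\delta^me^{-\lambda T}.$$

By (9) and (12), $Q(\hat u+wb)\le c\ell^{2m+1}$.

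Let $u$ be the optimal control from $x_0+h$. Lemma 2.2 gives

$$\int Gv\,dt+\|v\|^2\le c\ell^{2m+1},\qquad\int fv\,dt=\int fw\,dt\quad(f\in\mathcal F). \tag{14}$$

*Step 2. The optimal control acts at late times.* The function

$$\psi(t)=(t-T+1)e^{-\mu t}\sin^3t$$

belongs to $\mathcal F_1$. Hence $\int\psi v\,dt=\int\psi w_2\,dt\ge\varepsilon/c$.

For $t\le T-1$, the function $\psi$ is positive only where $\sin t<0$. There $1-\sin t\ge1$ and

$$|\sin t|^3\le c|t|^m(t-\pi)^2(t-2\pi)^2.$$

Thus $\psi\le cTe^{(\lambda-\mu)_+T}G$ on $[-\tau,T-1]$. By (12) and (14),

$$\int_{-\tau}^{T-1}\psi v\,dt\le cT\delta^me^{(\mu-\lambda)_+T}\varepsilon=cT^{1-5m}\varepsilon.$$

So $\int_{T-1}^\infty\psi v\,dt\ge\varepsilon/c$ for large $T$. For $t\ge T-1$ we have $\psi\le ce^{-(\mu-\nu)T}e^{-\nu t}$. Using (12), we conclude that

$$\int e^{-\nu t}v\,dt\ge\ell^{m+1}/c. \tag{15}$$

*Step 3. The optimal control acts near zero.* Put

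$$\Psi(t)=e^{-\nu t}\left(\cos2t+\tfrac12\right)+\Lambda\left(\tfrac{3\pi}2-t\right)e^{-\mu t}\cos^3t.$$

The second term is negative at $\pi$ and $2\pi$ when $\Lambda>0$. Fix $\Lambda$ so large that $\Psi$ is negative at both points.

The function $\Psi-\frac12e^{-\nu t}$ belongs to $\mathcal F$, and $T\varepsilon=o(\ell^{m+1})$ by (12). Hence (13)–(15) give

$$\int\Psi v\,dt\ge\ell^{m+1}/c. \tag{16}$$

Since $\mu>\nu$, we have $e^{\nu t}\Psi(t)\le c\cos^2t-\frac12$. On the set $\{\Psi>0\}$, therefore, the quantities $1-\sin t$, $|t-\pi|$ and $|t-2\pi|$ are all bounded away from zero. It follows that, for $t\ne0$,

$$\Psi\le ce^{-\nu t},\qquad\Psi\le c|t|^{-m}e^{2m\nu t}G. \tag{17}$$

Take $\rho\ge1$, let $T$ be so large that $\rho\ell\le1$, and define $T'$ by $e^{-2\nu T'}=\ell/\rho$. The convex function $e^{2m\nu t}/t$ attains its maximum on $[1,T']$ at an endpoint. So the second inequality in (17) yields

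$$\Psi\le c\ell^{-m}(\rho^{-m}+\rho^m/T')\,G\qquad\text{for }|t|\ge\rho\ell,\ t\le T'.$$

For $t\ge T'$ use the first inequality in (17) and the Cauchy–Schwarz inequality. With (14), we obtain

$$\int_{|t|\ge\rho\ell}\Psi v\,dt\le c\left(\rho^{-m}+\rho^m/T'+\rho^{-1/2}\right)\ell^{m+1},$$

where $c$ does not depend on $\rho$.

Fix $\rho$ sufficiently large. Since $T'\to\infty$, the right-hand side is eventually less than half the lower bound in (16). As $\Psi$ is bounded, $\int_{|t|\le\rho\ell}v\,dt\ge\ell^{m+1}/c$. Thus

$$\max_{|t|\le\rho\ell,\ t\ge-\tau}v(t)\ge\ell^m/c. \tag{18}$$

*Step 4. The exponent.* For large $T$, the time window in (18) lies in the shifted interval $I$. Since $v\le c|d|$, estimates (13) and (18) imply

$$\alpha(x_0,I)\le\lim_{T\to\infty}\frac{\ln\ell^m}{\ln(T\varepsilon)}=\frac{2m\nu+(\mu-\lambda)_+}{\lambda+\mu+\frac{m+1}m(\mu-\lambda)_+}.$$

This equals $(\lambda-\nu)/(\lambda+\mu)$ for $\mu\le\lambda$ and $m/(2m+1)$ for $\mu\ge\lambda$. In both cases it is $\theta_m$.

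Now suppose that $k=1$ and $0\in I$, so that $m=1$ and $\tau=0$. Then $v=s_+$, where $s=\langle b,p\rangle$ tends to zero and has a uniformly bounded second derivative. By (18), $v$ attains a maximum of size at least $\ell/c$.

If this maximum were attained at a positive time, $\dot s$ would vanish there, and we would have $\|v\|^2\ge\ell^{5/2}/c$. For large $T$ this contradicts the bound $\|v\|^2\le c\ell^3$ in (14). Hence $v(0)\ge\ell/c$, and $\alpha(x_0,\{0\})=\theta_1$.

Finally, in all the constructions $\dim X\le10$ and $\dim Y\le(m+5)(2m+1)$. The other blocks have total dimension $k-1$, or $k$ in case (ii). This gives the stated dimensions and completes the proof.

**Example 3.2.** Let $\lambda=2$ and $\mu=1$. With one nonnegative control, the worst Hölder exponent of the regulator is $4/9$, while that of the control on $[1,2]$ is $8/15$. For a cone with two linearly independent generators, the worst exponent on $[1,2]$ is $8/15$ if their angle is right or obtuse, and $4/9$ if it is acute.

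Theorem 3.1 concerns the worst case. For $\mu>\lambda/(2m+1)$ the examples use commensurable frequencies, and we make no claim about generic systems or about the least dimension in which the exponents are attained.
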